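# One Three-Ended Variable Can Cost Exponentially Many Branches in a Network with Gains

Claude

*Autonomous unpublished manuscript*

A linear program is a network with gains when each variable appears in at most two equations. Every bounded program can be rewritten in this form if enough new variables are allowed. This paper asks how many are needed when the feasible region must be recovered exactly, as an affine image of the feasible flows.

It exhibits programs in $N$ variables, with integer coefficients of size $O(N\log N)$, in which a single variable appears in three equations and all others in two. Every network for them has $2^{\Omega(N)}$ branches, whatever real gains and capacities it uses. More generally, for each fixed $d\ge3$, one variable appearing in $d$ equations can make it exponentially expensive to save even one of its $d-2$ surplus "ends." Removing the gains from a network can also be exponentially expensive. Finally, a bounded nondegenerate program with $k\ge2$ generic equations, nonnegative variables, and $V$ vertices needs at least $(V/8^k)^{1/2}$ branches.

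The main argument has three steps:

1. Lift an edge of the feasible region to a few paths in the network.
2. Show that, in a small network, each path can follow only one part of a typical edge.
3. Count the ends needed to tie these paths together.

---

NEAR THE END of his paper on flow with gains, Jewell [9] draws the two-equation capacitated linear program as a network. He remarks that more general programs would be hard to treat in this way, because a branch has no third end.

The remark concerns the direct translation, with one branch for each variable and one node for each equation. It leaves room for a more ingenious network, with auxiliary nodes and branches, from whose flows the original variables are read off linearly. Such a network would be valuable, since optimal flow with gains can now be found in strongly polynomial time [3], while no such method is known for general linear programs.

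This paper asks what a third end costs when all such networks are allowed. In the worst case the cost is exponential, even if only one variable has a third end. The results are stated and discussed first, and the proofs are given in the appendices.

## NETWORK FORMULATIONS

A *formulation of size $m$* of a polytope $P$ is a system

$$\Gamma X=\beta,\qquad 0\le X_e\le M_e\quad(e=1,\dots,m),\tag{1}$$

together with an affine map $\pi$ that carries the solution set of (1) onto $P$. The data are arbitrary real numbers, and the capacities $M_e$ may be infinite. Every linear cost on $P$ becomes, up to a constant, a linear cost on (1).

The rows of $\Gamma$ are *nodes*, and the nonzero entries of a column are the *ends* of its variable. Capacities do not count as ends. A variable with at most two ends is a *branch*, and any other variable is a *junction*. The *surplus* of the formulation is

$$\varepsilon=\sum_{\text{junctions}}(\text{number of ends}-2).$$

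A *network with gains* is a formulation with surplus zero. This includes Jewell's networks, with gains of either sign. Inequality conditions at the nodes can be expressed by one-ended slack branches. The network has *unit gains* if the two entries of every two-ended branch have the same absolute value.

A polytope with $V$ vertices always has a network with $V$ branches: take the single equation $\sum X_e=1$, and let $\pi$ form the corresponding combination of the vertices. The only question, therefore, is one of size.

## THE LOOP PROGRAMS

Fix an integer $d\ge2$. For $h=1,2,\dots$, put

$$n=36d^2h,\qquad q=(4\cdot3^d)^{864d^2}.$$

The number $q$ depends only on $d$, and no effort has been made to reduce it. Divide the first $qn$ primes into consecutive sets $G_0,\dots,G_{n-1}$ of $q$ primes each.

The program describes $d$ separate loops, each with $n$ stages. At stage $i$, flow may pass through $q$ parallel branches whose gains are the members of $G_i$. One further activity withdraws the same amount $t$ from every loop. The equations are

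$$\sum_{g\in G_{i-1}}g\,x_{j,i-1,g}-\sum_{g\in G_i}x_{j,i,g}=\begin{cases}t&(i=0),\\0&(i\ne0),\end{cases}\tag{2}$$

for $j=1,\dots,d$ and $i$ taken modulo $n$. The bounds are $x\ge0$ and $0\le t\le1$.

Call the feasible region $P_d$. Adding the equations of a loop gives $\sum(g-1)x_{j,i,g}=t$, so $P_d$ is bounded. There are $N=dqn+1$ variables, and the coefficients are integers of size $O(N\log N)$. The variable $t$ has $d$ ends and every other variable has two. Thus (2) is a formulation of size $N$ and surplus $d-2$.

**THEOREM 1.** *Let $d\ge3$. Every formulation of $P_d$ with surplus less than $d-2$ has size greater than $2^n/5$. In particular, every network with gains for $P_3$ has $2^{\Omega(N)}$ branches.*

Since $P_d$ has $q^{dn}+1$ vertices, the least size in Theorem 1 is $2^{\Theta(N)}$ for fixed $d$. Formulations therefore form a strict hierarchy, in which each additional end can save an exponential factor. The gains themselves provide one more level.

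**THEOREM 2.** *The polytope $P_2$ has a network with gains of size $N$. Every network with unit gains for $P_2$, capacitated or not, has more than $2^n/5=2^{\Omega(N)}$ branches.*

## PROGRAMS WITH $k$ EQUATIONS

Jewell's two-equation example can also be extended by adding dense equations. For almost all coefficients, the best network is then comparable in size to a power of the number of vertices.

**THEOREM 3.** *Let $N>k\ge2$. There is a nonzero polynomial $\Delta$ in the entries of a $k\times N$ matrix with the following property. Suppose that $\Delta(A)\ne0$, and that $P=\{x\ge0:Ax=b\}$ is bounded and has $V\ge1$ vertices, each with exactly $k$ positive coordinates. Then every network with gains for $P$ has at least $(V/8^k)^{1/2}$ branches.*

For an illustration, divide the variables into $k$ equal groups and require each group to sum to one. This is a network with $N$ branches. A sufficiently small perturbation of the matrix leaves it bounded and nondegenerate, with at least $(N/k)^k$ vertices. For almost every such perturbation, including a dense set of rational ones, at least

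$$(N/8k)^{k/2}$$

branches are needed.

For two equations this bound is linear in $N$, and Jewell's network attains that order. For three equations it is of order $N^{3/2}$, so his construction has no three-equation counterpart of linear size. For $N=32k$ it is $2^k$.

## LOWER-BOUND TECHNIQUES

One line of earlier work looks for a network in the variables already present. Bixby and Cunningham [2] decide when row operations and scaling turn a program into an ordinary network. Musitelli [11] treats a related recognition problem for bidirected networks. A negative answer from such a test does not exclude a network with new variables.

The study of formulations with new variables goes back to Yannakakis [14]. Rothvoss [12] proved that all formulations of the perfect matching polytope are exponentially large. Bounds of this kind apply to every linear program, so they cannot distinguish networks from a small program such as (2).

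The closest work is that of Fiorini and Pashkovich [6]. They prove exponential bounds for source-to-sink flows without gains or capacities, and they ask for bounds when capacities are allowed. Their hard example, bipartite matching, is itself a small network in the present sense. Lemma 1 below extends two of their observations: that the projection can be made nonnegative, and that the equations of $P$ attach a vector to each node.

A difference of another kind is known from interior-point methods. The central path of a network with gains can be approximated by polynomially many straight segments [3], whereas the programs of Allamigeon, Benchimol, Gaubert, and Joswig [1] require exponentially many. Those programs have many surplus ends and coefficients of exponential length. We know of no published size bound of the kind in Theorem 1, where the program differs from a network in a single entry.

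The present proofs use the edges of the feasible region. An edge of $P_d$ is obtained by selecting one branch at every stage of every loop. Any formulation must reproduce this edge by a minimal set of dependent columns, and when the surplus is bounded, that set consists of a few paths and junctions.

The net effect of a stretch of path on the equations (2) lies in the span of two vectors, one for each end node. A small formulation has few pairs of nodes. For a random selection, this confines each long path to one loop, apart from a small set of stages. Joining $d$ such paths then requires $d-2$ surplus ends.

The probability estimate, Lemma 4, is of Littlewood–Offord type for products of affine maps (compare Tiep and Vu [13]). It is proved by counting incidences of points and lines, in the spirit of Elekes [5]. For Theorem 3 it is replaced by a count of transcendence degree, a device used for polygons by Fiorini, Rothvoss, and Tiwary [7], together with a set-counting bound of the type studied by Frankl and Pach [8].

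## PROBLEM EXAMPLES

Theorem 1 shows that several familiar additions to the flow model cannot always be absorbed into a network of polynomial size.

*Fixed proportions.* The activity $t$ in $P_3$ consumes three materials in equal amounts. Activities with fixed proportions are the distinguishing feature of processing networks [10], and one of them is enough to force an exponential increase.

*Equal flows.* Replace $t$ in the third loop by a new variable $t'$. The system is now a network with gains. The single side condition $t=t'$ restores $P_3$.

*A variable scale of operation.* With $t$ fixed at one, (2) is a network with gains, and $P_3$ is the convex hull of its feasible region and the origin. Adjoining one point can therefore increase the necessary number of branches exponentially. The degenerate vertex at the origin is not responsible, since the proof applies unchanged to the bounds $1\le t\le2$.

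*Three-index transportation.* De Loera and Onn [4] construct in polynomial time, from any polytope $\{x\ge0:Ax=b\}$ with integer data, a three-layer transportation polytope with prescribed line sums that projects onto it. Apply this to $P_3$. For some constant $\gamma>0$, it yields such transportation polytopes in $N'$ variables that require $2^{\Omega(N'^{\gamma})}$ branches.

These results concern exact formulations, valid for all costs at once. They say nothing against approximate networks, or against methods that solve several network problems. Indeed, one can optimize over $P_3$ by comparing $t=0$ with $t=1$. It also remains open whether every *capacitated* three-equation program has a network of polynomial size. The bound proved here for that class is $\Omega(N^{3/2})$.

## APPENDIX A: EDGES, CIRCUITS, AND CHAINS

Let $P\subseteq\{x\ge0:Ax=b\}$ be a polytope with a formulation (1). Delete every variable that is constant on the solution set, adjusting $\beta$ and $\pi$, and then delete the zero rows. This increases neither size nor surplus, and it preserves unit gains. By averaging, some solution now lies strictly between all its bounds.

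**LEMMA 1.** *On the solution set one may write $\pi(X)=p_0+\sum X_ep_e$, in such a way that the following hold.*

*(a) If $X$ is a solution, $\pi(X)_i=0$, and $0<X_e<M_e$, then $(p_e)_i=0$.*

*(b) There are vectors $y_v$, one for each node, with $Ap_e=\sum_v\Gamma_{ve}y_v$ for every $e$.*

The function $\pi(X)_i$ is nonnegative on the solution set. By linear programming duality, it agrees there with

$$\nu_i+\sum_e\lambda_{ie}X_e+\sum_{e:M_e<\infty}\mu_{ie}(M_e-X_e),\qquad \nu_i,\lambda_{ie},\mu_{ie}\ge0.$$

Put $(p_e)_i=\lambda_{ie}-\mu_{ie}$, with $\mu_{ie}=0$ when $M_e=\infty$. Under the hypotheses of (a), both multipliers vanish.

Since $A\pi(X)=b$, and some solution is strictly within its bounds, the map $\varphi\mapsto\sum\varphi_eAp_e$ vanishes on the kernel of $\Gamma$. It therefore factors through $\Gamma$, which is (b). ∎

A *circuit* is a nonzero vector of minimal support in the kernel of $\Gamma$.

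**LEMMA 2.** *For every edge of $P$, with direction $r$, there is a circuit $\varphi$ with $\sum\varphi_ep_e=r$. It can be chosen so that, whenever $\varphi_e\ne0$, the vector $p_e$ vanishes in every coordinate that vanishes on the edge.*

Take solutions $X,X'$ that map to distinct points of the edge. Their difference is a sum of circuits supported where $X$ and $X'$ differ. At the midpoint of $X$ and $X'$, these variables are strictly within their bounds, so Lemma 1(a) applies to them.

The midpoint can be moved slightly in both directions along each of these circuits. Since the edge is a face, the image of each circuit is a multiple of $r$. At least one image is nonzero, and we rescale that circuit. ∎

Minimality gives three standard properties of the columns of a circuit. They form a connected system. Every node that they meet is met at least twice. The number of nodes met is at least the number of columns minus one.

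It is convenient to give every branch two ends. For each missing end, add a private *ground node* with $y_v=0$, choosing the new entries so that the branch has two nonzero entries of equal absolute value. No equation is imposed at a ground node.

A *chain* is a walk $w_0,e_1,w_1,\dots,e_L,w_L$ along branches, together with nonzero numbers $c_s$ and $a_s$ such that

$$c_s\Gamma_{w_{s-1}e_s}=-a_{s-1},\qquad c_s\Gamma_{w_se_s}=a_s.$$

Thus the amount $a_s$ that arrives at a node is passed on by the next branch. Any walk and any $a_0\ne0$ determine a chain. With $Y_s=a_sy_{w_s}$, Lemma 1(b) gives

$$A\sum_{i<s\le j}c_sp_{e_s}=Y_j-Y_i.\tag{3}$$

With unit gains, all the $|a_s|$ are equal.

## APPENDIX B: PROOF OF THEOREMS 1 AND 2

Write (2) as $Ax=0$, with $t$ included among the variables. Let $A_t$ be the column of $t$, and let $\mathbf 1_\rho$ be the unit vector of row $\rho$. In this appendix "row" refers to $A$, and "node" to the formulation.

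A *position* is a pair $(j,i)$, regarded as joining rows $(j,i)$ and $(j,i+1)$. A *selection* $S$ chooses one of the $q$ variables at each position. An *$S$-vector* is a vector that vanishes on all unselected loop variables; its $t$-coordinate is unrestricted. The *positions of* an $S$-vector are those at which it is nonzero.

For given $S$ and $t>0$, the equations of each loop have a unique solution on the selected variables. It is positive, because the product of the selected gains exceeds one. Hence the $S$-vectors in $P_d$ form an edge, whose direction $r_S$ is nonzero at all $dn$ positions.

A set $T$ of fewer than $n$ positions divides into *runs*, that is, maximal sets of consecutive positions on a loop. Different runs meet disjoint sets of rows. We use the following spaces:

- $U(T)$ is the span of the selected columns at the positions of $T$.
- $U^+(T)=U(T)+\mathbb RA_t$.
- $R(T)$ is the space of vectors supported on the rows met by $T$.

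### Estimates for a Random Selection

**LEMMA 3.** *Let $z$ be an $S$-vector with fewer than $n$ positions.*

*(a) If $z_t=0$, then on each loop either $z$ vanishes or $Az$ has at least two nonzero entries.*

*(b) If $Az$ vanishes on some loop, then $z_t=0$.*

Each run of positions of $z$ has two distinct end rows, and each end row receives exactly one nonzero term from the loop variables. This proves (a). In (b), the loop variables contribute exactly $z_t\mathbf 1_{(j,0)}$ on the loop $j$ in question. By (a), this contribution is zero. ∎

Put $\lambda=q^{23/24}$.

**LEMMA 4.** *Let $H_1,\dots,H_\ell$ be disjoint sets of $q\ge2^{12}$ primes each, and fix real numbers $\xi_0,b_1,\dots,b_\ell$. For a word $(g_1,\dots,g_j)\in H_1\times\dots\times H_j$, define $\xi_i=g_i\xi_{i-1}+b_i$. Let $F_j(\xi)$ count the words for which $\xi_0,\dots,\xi_{j-1}$ are nonzero and $\xi_j=\xi$. Then $F_\ell(\xi)\le\lambda^\ell$ for every $\xi$.*

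We prove by induction on $j$ the stronger statement that, for every $k\ge1$, the $k$th largest value of $F_j$ is at most $\lambda^jk^{-1/2}$. Values are counted with multiplicity. The statement is clear for $j=0$.

First let $k\le\lambda^2/(4q)$. The nonzero predecessors $(\xi-b_j)/g$ of a number $\xi$ are distinct. Hence

$$F_j(\xi)\le\lambda^{j-1}\sum_{i=1}^q i^{-1/2}\le2\sqrt q\,\lambda^{j-1}\le\lambda^jk^{-1/2}.$$

Now let $k>\lambda^2/(4q)=q^{11/12}/4$. Then $k\ge81q^{1/6}$. Put $w=\lceil6\log_qk\rceil$, so that $k^6\le q^w\le qk^6$ and

$$3(q/\lambda)^w\le3q^{1/24}k^{1/4}\le k^{1/2}.\tag{4}$$

If $j\le w$, the $k$th largest value is at most $q^j/k$, and (4) suffices.

Otherwise, let $E'$ be a set of $k$ numbers at which $F_j$ is largest, and $E$ a set of $k^2$ numbers at which $F_{j-w}$ is largest. The $q^w$ choices of the last $w$ letters define affine maps $f$. Their slopes are distinct, by unique factorization. We have

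$$\sum_{\xi\in E'}F_j(\xi)\le\sum_f\sum_{\xi\in E'}F_{j-w}(f^{-1}(\xi)).$$

A term with $f^{-1}(\xi)\in E$ corresponds to an incidence between the graph of $f$ and one of the $k^3$ points of $E\times E'$. A line through $i$ of these points satisfies $i\le1+\binom i2$, and two points lie on at most one line. There are therefore at most $q^w+k^6\le2q^w$ such terms, each at most $\lambda^{j-w}$.

The other terms number at most $kq^w$, and each is at most $\lambda^{j-w}/k$. By (4), the whole sum is at most $3q^w\lambda^{j-w}\le k^{1/2}\lambda^j$. Division by $k$ completes the induction. ∎

Let $W$ be a subspace of vectors indexed by the rows. Call $S$ *exceptional for $W$* if there are a set $T$ of fewer than $n$ positions, and a union $D$ of runs of $T$ with $|D|\ge h$, such that

(i) $Az\in W$ for some $S$-vector $z$ with $z_t=0$ whose set of positions is exactly $T$, and

(ii) $W\cap(U(T)+R(D))\subseteq U(T)$.

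**LEMMA 5.** *For fixed $W$, a uniformly random selection is exceptional with probability at most $4^{-n}$.*

Fix $T$, $D$, and the selection outside $D$. The space

$$W'=W\cap(U(T)+R(D))=W\cap(U(T\setminus D)+R(D))$$

does not depend on the selection inside $D$.

Consider a selection $\sigma$ inside $D$ for which (i) and (ii) hold. By (ii) and Lemma 3(a), each $y\in W'$ equals $Az^\sigma(y)$ for a unique vector $z^\sigma(y)$ supported on the selected variables of $T$. This vector depends linearly on $y$. By (i), none of its coordinates in $T$ vanishes identically on $W'$.

A real vector space is not a finite union of proper subspaces. We can therefore fix one $y\in W'$ such that, for all these $\sigma$ simultaneously, $z^\sigma(y)$ is nonzero throughout $T$.

Take a run of $D$ of length $\ell$. Number its rows $0,\dots,\ell$ in order, and let $y(i)$ be the entry of $y$ in row $i$. Let $\xi_0,\dots,\xi_{\ell-1}$ be the entries of $z^\sigma(y)$ on the run, and $g_1,\dots,g_\ell$ the corresponding gains. The equation $Az^\sigma(y)=y$ says that

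$$\xi_0=-y(0),\qquad \xi_i=g_i\xi_{i-1}-y(i)\quad(1\le i\le\ell),\qquad \xi_\ell=0.$$

By Lemma 4, at most $\lambda^\ell$ words are possible on this run. There are thus at most $\lambda^{|D|}$ choices of $\sigma$, and their probability is at most $q^{-h/24}=(4\cdot3^d)^{-n}$. Finally, there are at most $3^{dn}$ pairs $(T,D)$. ∎

**LEMMA 6.** *Let $A_t\in W$, and let $S$ not be exceptional for $W$. Suppose that $Az\in W$ for an $S$-vector $z$ whose set of positions $T$ satisfies $3dh\le|T|<n$.*

*(a) The space $W$ is not contained in $U^+(T)$.*

*(b) If $W\subseteq U^+(T)+\mathbb RY$ for a vector $Y$, then $Y\in c\mathbf 1_\rho+U^+(T)$ for some row $\rho$ and some $c\ne0$.*

Since $A_t\in W$, condition (i) holds for $T$. Choose a loop containing at least $3h$ positions of $T$. For each union $D$ of runs on this loop with $|D|\ge h$, condition (ii) must fail. This gives a vector

$$\eta_D\in R(D)\cap(W+U(T)),\qquad \eta_D\notin U(T).$$

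By Lemma 3(b), a vector of $U^+(T)$ supported on one loop belongs to $U(T)$. Hence $\eta_D\notin U^+(T)$, which proves (a).

Under the hypothesis of (b), each $\eta_D$ is a nonzero multiple of $Y$ modulo $U^+(T)$. Suppose that two such unions $D,D'$ were disjoint. A combination of $\eta_D$ and $\eta_{D'}$ with nonzero coefficients would lie in $U^+(T)$, and so in $U(T)$. Since different runs meet disjoint rows, both vectors would lie in $U(T)$, a contradiction.

If all runs on the loop were shorter than $h$, we could collect runs of total length between $h$ and $2h$, leaving a disjoint union of length at least $h$. Hence some run $I$ has length at least $h$.

The space $R(I)$ has dimension $|I|+1$. By Lemma 3(a), it equals $U(I)+\mathbb R\mathbf 1_\rho$ for any row $\rho$ met by $I$. Thus $\eta_I$, and with it $Y$, is a nonzero multiple of $\mathbf 1_\rho$ modulo $U^+(T)$. ∎

### Choice of an Edge

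Suppose that a formulation of size $m\le2^n/5$ contradicts Theorem 1 or Theorem 2. It has at most $2m+d$ distinct node vectors $y_v$, including zero. For every pair of them, consider the subspaces

$$\operatorname{span}(y_u,y_v,A_t)\quad\text{for Theorem 1},\qquad \operatorname{span}(y_u\pm y_v,A_t)\quad\text{for Theorem 2}.\tag{5}$$

For a given $e$, the probability that $p_e$ is an $S$-vector with at least $h$ positions is at most $q^{-h}\le4^{-n}$. Since $2m+d\le2^n/2$, we have

$$\bigl(2(2m+d)^2+m\bigr)4^{-n}\le\tfrac34.$$

By Lemma 5, we may therefore fix a selection $S$ that is exceptional for none of the spaces (5), and for which no $p_e$ is an $S$-vector with $h$ or more positions.

Let $\varphi$ be the circuit given by Lemma 2 for the edge of $S$. Every term of

$$r_S=\sum_e\varphi_ep_e\tag{6}$$

is then an $S$-vector with fewer than $h$ positions.

Consider only the columns of this circuit. Call a node *special* if it is a ground node, is met by a junction, or is met by at least three columns. If there is no such node, declare any one node special. The branches divide into *threads*: paths, possibly closed, whose end nodes are special and whose inner nodes are not. With the coefficients $\varphi_e$, each thread is a chain.

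**LEMMA 7.** *There are at most $3+3\varepsilon$ threads.*

Let $n_0$ be the number of ground nodes. The other nodes number at least one less than the columns, so a count of ends gives

$$n_0+\sum_{v\text{ not ground}}(\deg v-2)\le2+\varepsilon.$$

All terms are nonnegative. Ground nodes and nodes of degree at least three therefore carry at most $3(2+\varepsilon)$ ends of threads.

The junctions have at most $3\varepsilon$ ends in all. Hence nodes of degree two that are met by a junction carry at most $3\varepsilon$ ends of threads. The total is at most $6+6\varepsilon$. If a special node had to be declared, the circuit is a single closed thread. ∎

Travel along each thread, adding the terms $\varphi_ep_e$. Close a *piece* as soon as the sum since the previous cut has at least $3dh$ positions. The sum of a piece then has fewer than $4dh$ positions. After the last piece there is a *remainder*, possibly empty, whose sum has fewer than $3dh$ positions. A thread is *long* if it contains a piece, and *short* otherwise.

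### Proof of Theorem 2

Here $d=2$ and $\varepsilon=0$. Three short threads have fewer than $18h<2n$ positions in all, so by (6) some thread is long.

Let $z$ be the sum of one of its pieces, with end nodes $u,v$ and set of positions $T$. Since the gains are unit gains, (3) makes $Az$ a nonzero scalar multiple of $y_u\pm y_v$. The corresponding space in (5) is then $\operatorname{span}(Az,A_t)$, which is contained in $U^+(T)$. This contradicts Lemma 6(a). ∎

### Proof of Theorem 1

Now $d\ge3$ and $\varepsilon\le d-3$. Let $B$ be the union of the positions of the following vectors: the sums of the first piece, the last piece, and the remainder of every thread, and the vectors $p_e$ of the junctions in the circuit. By Lemma 7,

$$|B|\le3(d-2)\cdot12dh+dh<n.$$

**LEMMA 8.** *To every long thread belongs a loop $j$ with the following properties.*

*(a) The vector $y_v$ of each end node is, modulo $U^+(B)$, a nonzero multiple of $\mathbf 1_\rho$ for some row $\rho$ of loop $j$.*

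*(b) The sum of the thread vanishes at every position that is neither in $B$ nor on loop $j$.*

Let the pieces have sums $z^1,\dots,z^\ell$ and sets of positions $T_1,\dots,T_\ell$. Let $Y^0,\dots,Y^\ell$ be the vectors of (3) at the cuts, so that $Az^s=Y^s-Y^{s-1}$.

The space (5) belonging to the end nodes of piece $s$ contains $Az^s$ and is contained in $U^+(T_s)+\mathbb RY^{s-1}$. Lemma 6(b) gives

$$Y^{s-1}=\alpha_s\mathbf 1_{\rho_s}+A\zeta^s,\qquad Y^s=\alpha_s\mathbf 1_{\rho_s}+A(\zeta^s+z^s),\tag{7}$$

where $\alpha_s\ne0$ and $\zeta^s$ is an $S$-vector with positions in $T_s$.

For $s<\ell$ we have two expressions for $Y^s$. With $\delta^s=\zeta^s+z^s-\zeta^{s+1}$, they yield

$$A\delta^s=\alpha_{s+1}\mathbf 1_{\rho_{s+1}}-\alpha_s\mathbf 1_{\rho_s}.$$

The vector $\delta^s$ has fewer than $8dh<n$ positions. Because there are at least three loops, the right side vanishes on one of them. Lemma 3(b) gives $\delta^s_t=0$. By Lemma 3(a), the rows $\rho_s$ and $\rho_{s+1}$ lie on the same loop, and $\delta^s$ vanishes off that loop.

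Thus all the $\rho_s$ lie on one loop $j$. Part (a) follows from (7) for the first and last pieces, together with (3) for the remainder. Part (b) follows from the identity

$$\sum_{s=1}^{\ell}z^s=\sum_{s=1}^{\ell-1}\delta^s-\zeta^1+\zeta^\ell+z^\ell,$$

since the last three terms and the remainder have all their positions in $B$. ∎

Every loop has a position outside $B$, and $r_S$ is nonzero there. Short threads and junctions contribute nothing at that position. By (6) and Lemma 8(b), each of the $d$ loops therefore belongs to some long thread.

Since $B$ contains no whole loop, we can give the rows positive weights $\omega$ such that $\omega(j,i)=g\,\omega(j,i+1)$ whenever $(j,i)\in B$ and $g$ is the gain selected there. Map $\mathbf 1_{(j,i)}$ to $\omega(j,i)$ times the $j$th unit vector of $\mathbb R^d$, and then factor out the image of $A_t$. The result is a linear map $\psi$ onto a space of dimension $d-1$, and $\psi$ vanishes on $U^+(B)$.

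By Lemma 8(a), and because every loop occurs, the vectors $\psi(y_v)$ of the special nodes span this whole space.

On the other hand, the circuit is connected. Start from one special node, and add threads and junctions one at a time, each meeting a node already reached. Follow the dimension spanned by the $\psi(y_v)$ of the special nodes reached. Initially it is at most one.

- A thread adds nothing, because the images of its two end nodes are nonzero scalar multiples of each other. This follows from (3) for a short thread and from Lemma 8(a) for a long one.
- A junction with $i$ ends adds at most $i-2$. One of its nodes has already been reached, and $\sum_v\Gamma_{ve}\psi(y_v)=\psi(Ap_e)=0$.

Hence $d-1\le1+\varepsilon$, contrary to $\varepsilon\le d-3$. ∎

## APPENDIX C: PROOF OF THEOREM 3

The first step is to replace a circuit by a single chain, which may repeat branches.

**LEMMA 9.** *In a network with gains, every circuit $\varphi$ is the total flow of a chain within its support. That is, $\varphi_e=\sum_{s:e_s=e}c_s$ for every $e$.*

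The kernel of $\Gamma$ on the support of $\varphi$ is one-dimensional. It is enough to find a chain there whose total flow is nonzero and lies in the kernel. The latter condition holds if both ends of the chain are ground nodes, or if the chain is closed and $a_L=a_0$.

Suppose that there is a ground node. Start there, and never leave a node by the branch just used. Continue until another ground node is reached or a node is repeated. In the second case, return from the repeated node to the start along the initial path. In either case some branch is used exactly once, so the total flow is nonzero.

Suppose next that there is no ground node. If the support is a single cycle, $\varphi$ is already a chain. Otherwise a spanning tree omits two branches $e,e'$. Let $Z,Z'$ be the closed walks from a fixed root that use $e$, respectively $e'$, once and otherwise stay in the tree. Starting with $a_0=1$, let them have final amounts $\gamma,\gamma'$ and total flows $f,f'$.

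If $\gamma'=1$, use $Z'$. If not, follow $Z$, then $Z'$, then $Z$ backward, and then $Z'$ backward. The final amount is one. The total flow is $(1-\gamma')f+(\gamma-1)f'$, which is nonzero on $e$. ∎

Call a sequence of sets *advancing* if each has an element belonging to none of its predecessors.

**LEMMA 10.** *A finite family of sets of size at most $a$, with no advancing sequence longer than $\ell$, has at most $\binom{a+\ell}{a}$ members.*

If the family has no nonempty member, as happens when $a=0$ or $\ell=0$, the claim is clear. Otherwise choose an element of some member.

The members containing this element, with the element removed, satisfy the hypothesis with $(a-1,\ell)$. The members avoiding it satisfy the hypothesis with $(a,\ell-1)$, since an advancing sequence of them can be extended by a member containing it. Induction and Pascal's identity finish the proof. ∎

For $y,y'\in\mathbb R^k$, let $\mathcal F(y,y')$ be the family of supports of those vectors $z$ that have at most $k-2$ nonzero entries and satisfy $Az\in\operatorname{span}(y,y')$. It includes the empty set.

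**LEMMA 11.** *There is a nonzero polynomial $\Delta$ such that, if $\Delta(A)\ne0$, every $k$ columns of $A$ are independent and $|\mathcal F(y,y')|\le8^{k-1}$ for all $y,y'$.*

First let the entries of $A$ be algebraically independent over $\mathbb Q$. Take an advancing sequence $T_1,\dots,T_\ell$ in $\mathcal F(y,y')$, with new elements $i_1,\dots,i_\ell$.

Adjoin to $\mathbb Q$ the entries of $y$ and $y'$, then the other $N-\ell$ columns, and finally columns $i_1,\dots,i_\ell$ in order. Column $i_s$ is a linear combination of $y$, $y'$, and the other columns of $T_s$. These are at most $k-1$ vectors, all already adjoined. That column therefore raises the transcendence degree by at most $k-1$. Consequently

$$kN\le2k+k(N-\ell)+(k-1)\ell,$$

and so $\ell\le2k$.

Now consider the matrices $A$ for which some $\mathcal F(y,y')$ has an advancing sequence of length $2k+1$. By the Tarski–Seidenberg theorem, they form a semialgebraic set. This set contains no algebraically independent point, so it has empty interior and lies in the zero set of a nonzero polynomial. Let $\Delta$ be the product of that polynomial and all $k\times k$ minors.

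When $\Delta(A)\ne0$, Lemma 10 gives $|\mathcal F(y,y')|\le\binom{3k-2}{k-2}\le2^{3k-3}$. ∎

It remains to count the edges of $P$. By boundedness and nondegeneracy, there are $V(N-k)/2$ of them. Each is determined by the set $C$ of the $k+1$ variables that do not vanish identically on it. Its direction $r$ has support exactly $C$, because every $k$ columns are independent.

Given a network of size $m$, Lemmas 2 and 9 supply a chain with $\sum c_sp_{e_s}=r$, in which every $p_{e_s}$ is supported in $C$. For $i\le j$, put

$$T(i,j)=\operatorname{supp}\sum_{i<s<j}c_sp_{e_s},\qquad K(i,j)=\operatorname{supp}p_{e_i}\cup T(i,j)\cup\operatorname{supp}p_{e_j}.$$

Since $K(1,L)=C$, we may choose $i\le j$ with $|K(i,j)|\ge k$ and with $j-i$ as small as possible. Write $T=T(i,j)$.

We claim that $|T|\le k-2$. If $j-i\le1$, then $T$ is empty. Otherwise

$$\operatorname{supp}p_{e_i}\cup T\subseteq K(i,j-1),\qquad T\cup\operatorname{supp}p_{e_j}\subseteq K(i+1,j),$$

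and both right sides have at most $k-1$ elements. If $|T|\ge k-1$, both equal $T$. Then $K(i,j)=T$ has only $k-1$ elements, a contradiction.

By (3), it follows that $T\in\mathcal F(y_{w_i},y_{w_{j-1}})$. The edge is therefore determined by four choices:

1. the branch $e_i$ and its end $w_i$, in at most $2m$ ways;
2. the branch $e_j$ and its end $w_{j-1}$, in at most $2m$ ways;
3. the set $T$, in at most $8^{k-1}$ ways;
4. the element of $C$ outside $K(i,j)$, if there is one, in at most $N-k$ ways.

Hence $V(N-k)/2\le4m^2\,8^{k-1}(N-k)$, which is $V\le8^km^2$. ∎
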